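# Cross validation for locally stationary threshold processes: optimality for one lag and counterexamples for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richter and Dahlhaus showed that deleting one likelihood term at a time gives an asymptotically optimal bandwidth for locally stationary processes with a smooth likelihood. We determine how far this extends to stable, discontinuous threshold autoregressions with Gaussian innovations, when the only unknown is a smooth nonconstant threshold curve and the window length is an integer in $[n^\delta,n^{1-\delta}]$, $0<\delta<1/2$. If the threshold acts on one lag, the selector remains optimal in Kullback–Leibler distance. For two lags we construct a correctly specified model in which it asymptotically chooses the smallest bandwidth and loses a factor $n^{1/2-\delta}$, up to logarithms. In general, deleting $g$ more terms on each side is optimal for all such models with a given set of threshold lags if and only if $g$ is at least the diameter of that set.

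## 1. Introduction

Richter and Dahlhaus (2017) select the bandwidth of a local M-estimator by quasi-leave-one-out cross validation. The likelihood term at time $s$ is deleted, but the observation $X_s$ stays in the later terms. For a three times differentiable objective function whose score is a martingale difference sequence, they prove asymptotic optimality in the sense of Härdle and Marron (1985). One deleted term is enough, whatever the order of the model.

This agrees with the usual view of cross validation for time series. It works when the prediction errors are martingale differences (Burman and Nolan, 1992; Bergmeir, Hyndman and Koo, 2018). It can fail under neglected correlation (Hart, 1991), and then one deletes a block (Chu and Marron, 1991; Burman, Chow and Nolan, 1994). One might therefore expect that a correctly specified likelihood never needs a block, and that differentiability is only a convenience.

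We show that this is false, and find the exact block length for a class of threshold models. Threshold autoregressions (Tong and Lim, 1980) are among the examples of Richter and Dahlhaus, with the threshold fixed at zero. Here the threshold is the only unknown curve, the innovations are Gaussian, and the conditional law jumps at the threshold. Under Assumptions 2.1 and 3.1, and for twice continuously differentiable curves, we obtain the following results.

- If one lag is compared with the threshold, their selector is asymptotically optimal although the likelihood is discontinuous.
- If two lags are compared with it, the selector can lose an arbitrarily large constant factor in a simple additive model. In a specially constructed model it collapses to the smallest bandwidth and loses a power of $n$.
- Deleting $g$ more terms on each side is optimal in every model if $g$ is at least the distance between the first and the last threshold lag. For every smaller $g$ there is a model in which it collapses.

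The failure has a simple cause. With two threshold lags, an observation near the threshold produces jumps in two likelihood terms at the same parameter value. When one term is deleted, the other can decide on which side of that observation the estimate falls. A term carrying very little information can make this decision in favour of the deleted term.

For a constant threshold, the rate $n^{-1}$ and the compound Poisson limit are due to Chan (1993). Limits whose jumps collect several terms occur for threshold moving averages (Li, Ling and Li, 2013), and models with thresholds on several lags appear in Gouriéroux and Monfort (1992). Lee and Wang (2023) estimate a threshold curve by kernel methods in regression with a shrinking jump. The cube root term in our risk bound is akin to the rate for misspecified split points (Banerjee and McKeague, 2007). We know of no earlier theorem on the optimality or failure of cross validation for a threshold curve.

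Section 2 defines the model and the selector. Section 3 states the results and reduces the positive ones to three lemmas. Section 4 treats the counterexamples, and Section 5 comments on the scope. The technical proofs are in Section 6.

## 2. Cross validation for a threshold curve

### 2.1 The model

Fix an order $p$, a compact interval $\Theta$ and a nonempty set $\mathcal D\subset\{1,\dots,p\}$ of *threshold lags*. Put $q=\min\mathcal D$ and $r=\max\mathcal D$. The *regime* of $z\in\mathbb R^p$ is $J(z,\theta)=(1\{z_j>\theta\})_{j\in\mathcal D}$.

For a curve $\theta_0:[0,1]\to\Theta$ write $\theta_t=\theta_0(t/n)$, $t\ge1$. With $Z_t=(X_{t-1},\dots,X_{t-p})$ and fixed initial values, we observe
$$
X_t=\mu\big(Z_t,J(Z_t,\theta_t)\big)+\sigma\big(Z_t,J(Z_t,\theta_t)\big)\varepsilon_t,\qquad t=1,\dots,n .
$$
The $\varepsilon_t$ are i.i.d. standard normal, with density $\varphi$ and distribution function $\Phi$. The measurable functions $\mu,\sigma$ are known. We suppress the dependence of $X_t$ on $n$.

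**Assumption 2.1 (Threshold model).**

1. $\sigma$ is bounded and bounded away from zero, and $|\mu(z,\iota)|\le C+\gamma|z|_\infty$ for some $\gamma\in(0,1)$.
2. As functions of any single coordinate $z_j\in\Theta$, both $\mu$ and $\sigma$ are Lipschitz, uniformly in the other arguments.
3. There are $c>0$ and a bounded set $\mathcal B\subset(\mathbb R\setminus\Theta)^{p-1}$ of positive Lebesgue measure such that switching $\iota_r$ moves $(\mu,\sigma)(z,\iota)$ by at least $c$ whenever $z_r\in\Theta$ and $(z_j)_{j\ne r}\in\mathcal B$. For $p=1$ the set $\mathcal B$ is omitted.

**Example 2.2.** The classical threshold autoregression has $\mathcal D=\{r\}$, $\mu(z,\iota)=\phi_{\iota0}+\sum_{j=1}^p\phi_{\iota j}z_j$ and $\sigma(z,\iota)=\sigma_\iota>0$. Conditions 1 and 2 hold if $\sum_{j=1}^p|\phi_{\iota j}|<1$ for $\iota=0,1$. Condition 3 holds, for instance, if the variances differ or if only the intercepts differ.

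We use the exact negative log-likelihood
$$
\ell(x,z,\iota)=\log\sigma(z,\iota)+\frac{(x-\mu(z,\iota))^2}{2\sigma(z,\iota)^2},\qquad \ell_t(\theta)=\ell\big(X_t,Z_t,J(Z_t,\theta)\big).
$$
For a bandwidth $h$ we always write $m=nh$. The local likelihood
$$
L_{h,s}(\theta)=\sum_tK\Big(\frac{t-s}m\Big)\ell_t(\theta)
$$
is a right-continuous step function on $\Theta$. Its smallest minimizer is the estimator $\hat\theta_{h,s}$ of $\theta_s$.

### 2.2 Distance measures

Fix $\nu\in(0,1/2)$ and let $\mathcal S=\{s:\nu n\le s\le(1-\nu)n\}$. Define
$$
k_s(\theta)=\mathbb E[\ell_s(\theta)-\ell_s(\theta_s)],\qquad d_A(h)=\frac1n\sum_{s\in\mathcal S}k_s(\hat\theta_{h,s}).
$$
Thus $d_A$ is the average Kullback–Leibler divergence between the true and fitted transition laws. In smooth models its quadratic approximation is, up to a constant factor, the distance used by Richter and Dahlhaus. Here $k_s(\theta)$ is of order $|\theta-\theta_s|$.

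### 2.3 The cross validation method

Fix an integer $g\ge0$. Let $\hat\theta_{h,-s}$ be the smallest minimizer of $L_{h,s}$ after the terms with $|t-s|\le g$ have been deleted. Let $\hat h$ be any minimizer of
$$
CV_g(h)=\frac1n\sum_{s\in\mathcal S}\ell_s(\hat\theta_{h,-s})
$$
over a set $H_n$. The method of Richter and Dahlhaus is the case $g=0$, with weight function $1_{[\nu,1-\nu]}$.

## 3. Main results

Constants $c,C>0$ may change from line to line and do not depend on $n$, $h$ or time indices. We write $x\preceq y$ if $x\le y\log^Cn$ for all large $n$.

**Assumption 3.1.**

1. $\theta_0$ is continuously differentiable, takes values in the interior of $\Theta$, and is not constant on $[\nu,1-\nu]$.
2. $K$ is Lipschitz, positive on $(-\frac12,\frac12)$ and zero elsewhere. Its scale does not affect the estimators, so we take $K\le1$.
3. $H_n=\{m/n:m\in\mathbb N,\ n^\delta\le m\le n^{1-\delta}\}$ for some $\delta\in(0,\frac12)$.

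Put $\underline h=\min H_n$ and
$$
w_h=(nh)^{-1}+(h/n)^{1/3}.
$$
On $H_n$ we have $n^{-1/2}\le w_h\le2n^{-\delta}$.

**Theorem 3.2 (Size of the distance).** Under Assumptions 2.1 and 3.1, almost surely
$$
w_h\preceq d_A(h)\preceq w_h+h\qquad\text{uniformly in }h\in H_n .
$$
Hence the minimum of $d_A$ and every minimizing bandwidth are of order $n^{-1/2}$, up to logarithmic factors.

**Theorem 3.3 (Asymptotic optimality).** Under Assumptions 2.1 and 3.1, if $g\ge r-q$, then
$$
\frac{d_A(\hat h)}{\min_{h\in H_n}d_A(h)}-1\preceq n^{-\delta/2}\qquad\text{a.s.}
$$
In particular, $g=0$ is sufficient when there is one threshold lag.

The next theorem shows that the condition on $g$ cannot be weakened for any set $\mathcal D$.

**Theorem 3.4 (Collapse of the selected bandwidth).** Let $\Theta$, $\mathcal D$ and a kernel as in Assumption 3.1 be given, and let $g<r-q$. There is a model of order $p=2r+2$, satisfying Assumption 2.1 with bounded $\mu$, that has the following property. Whenever Assumption 3.1 holds and $\theta_0\in C^2$, almost surely
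$$
\frac{\hat h}{\underline h}\to1\qquad\text{and}\qquad \frac{d_A(\hat h)}{\min_{h\in H_n}d_A(h)}\succeq n^{1/2-\delta}.
$$

Optimality also fails in a model that needs no special construction. Let $\operatorname{sgn}x=1$ for $x>0$ and $\operatorname{sgn}x=-1$ otherwise, and put $S_{t,j}=\operatorname{sgn}(X_{t-j}-\theta_t)$.

**Theorem 3.5 (An additive model).** Let Assumption 3.1 hold, let $\theta_0\in C^2$ and $g=0$, and consider
$$
X_t=a(S_{t,1}-S_{t,2})+\varepsilon_t. \tag{3.1}
$$
For every $M>1$ there is $a_0$ such that, for each fixed $a\ge a_0$,
$$
\liminf_{n\to\infty}\frac{d_A(\hat h)}{\min_{h\in H_n}d_A(h)}\ge M\qquad\text{a.s.}
$$

### 3.1 Proofs

From now on Assumptions 2.1 and 3.1 hold. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$, uniformly in its indices. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events may be intersected. By the Borel–Cantelli lemma they then hold almost surely for all large $n$.

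Put
$$
R(h)=\mathbb E\,d_A(h),\qquad \Delta(h)=CV_g(h)-\frac1n\sum_{s\in\mathcal S}\ell_s(\theta_s).
$$
The bandwidth $\hat h$ minimizes $\Delta$. The following lemmas are proved in Section 6.3.

**Lemma 3.6.** We have $w_h\preceq R(h)\preceq w_h+h$. Moreover $\mathbb E|\hat\theta_{h,s}-\theta_s|\ge c/m$ for large $n$, where $c$ depends only on $\inf\sigma$.

**Lemma 3.7.** For every $g$, w.o.p.,
$$
|d_A(h)-R(h)|+|\Delta(h)-\mathbb E\Delta(h)|\preceq h^{1/2}R(h),\qquad -\Delta(h)\preceq w_h .
$$

**Lemma 3.8.** If $g\ge r-q$, then $|\mathbb E\Delta(h)-R(h)|\preceq w_h^2$.

*Proof of Theorem 3.2.* The bounds follow from Lemmas 3.6 and 3.7. Taking $m=\lfloor\sqrt n\rfloor$ gives $\min d_A\preceq n^{-1/2}$. A minimizer therefore satisfies $w_h\preceq n^{-1/2}$, which gives $n^{-1/2}\preceq h\preceq n^{-1/2}$. ∎

*Proof of Theorem 3.3.* By the three lemmas, w.o.p. $|\Delta(h)-d_A(h)|\le\epsilon_nd_A(h)$ for all $h\in H_n$, with $\epsilon_n\preceq n^{-\delta/2}$. Hence $(1-\epsilon_n)d_A(\hat h)\le\Delta(\hat h)\le(1+\epsilon_n)\min d_A$. ∎

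## 4. Examples

### 4.1 Two models

Let $V_{i,j}$ be the increase of $\ell(X_{i+j},Z_{i+j},\cdot)$ when coordinate $j$ of the true regime is switched. It is the cost, at time $i+j$, of placing $X_i$ on the wrong side of the threshold. In both examples $a\ge3$.

**Example 4.1 (The additive model).** Model (3.1) satisfies Assumption 2.1 with $q=1$ and $r=p=2$. Call every time $i$ *active*. We have $V_{i,j}=2a^2\pm2a\varepsilon_{i+j}$, with a sign determined by $X_i$. So $(V_{i,1},V_{i,2})$ is independent of $X_i$ and has law
$$
P=P_a:=N(2a^2,4a^2)^{\otimes2}.
$$

**Example 4.2 (The model of Theorem 3.4).** After a shift we may assume $\Theta\subset(0,\infty)$. Call $i$ *active* if
$$
X_{i-1}<0\quad\text{and}\quad X_{i-2},\dots,X_{i-r-2}\ge0 .
$$
Active times are at least $r+2$ apart. Call an active time *weak* if $X_{i-1}<\Phi^{-1}(1/(2a))$, and *strong* otherwise. For $\eta>0$ define
$$
X_t=\begin{cases}
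aS_{t,j}+\varepsilon_t,& t-j\text{ is strong},\ j\in\{q,r\},\\
\tfrac1{10}S_{t,q}+\varepsilon_t,& t-q\text{ is weak},\\
\exp\{-\eta S_{t,r}\operatorname{sgn}X_{t-r+q}\}\,\varepsilon_t,& t-r\text{ is weak},\\
\varepsilon_t,&\text{otherwise.}
\end{cases}
$$
The cases are disjoint and the order is $2r+2$. The functions $\mu$ and $\sigma$ take finitely many values and are constant in each coordinate on $\Theta$. Assumption 2.1(3) holds with a set $\mathcal B$ on which $t-r$ is strong.

If $X_{i-2},\dots,X_{i-r-2}\ge0$, none of $i-r-1,\dots,i-1$ is active, so $X_{i-1}=\varepsilon_{i-1}$ and $X_i=\varepsilon_i$. Given that $i$ is active, it is therefore weak with probability $1/a$, independently of $X_i\sim N(0,1)$.

Condition also on a value of $X_i$ that is not between $\theta_{i+q}$ and $\theta_{i+r}$. Then $(V_{i,q},V_{i,r})$ has law $P=(1-a^{-1})P_a+a^{-1}P^*$, where $P^*$ is the law of
$$
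V_1=\tfrac15\big(\tfrac1{10}+\xi_1\big),\qquad V_2=2\eta\tau+\tfrac12\xi_2^2(e^{-4\eta\tau}-1),\qquad\tau=\operatorname{sgn}V_1, \tag{4.1}
$$
with independent standard normal $\xi_1,\xi_2$. For small $\eta$, $V_2$ is small but has the sign of $V_1$ with probability above $2/3$.

### 4.2 The Poisson limit

In either example, let $\rho_i(\cdot)$ be the density of the measure $\mathbb P(i\text{ active},X_i\in\cdot)$, and put $\rho_s=\rho_s(\theta_s)$.

Take a Poisson process of points $(v,x)\in[-\frac12,\frac12]\times\mathbb R$ with unit intensity and independent marks $(V_1,V_2)\sim P$. For $\kappa\in\mathbb R$, let $W_\kappa$ be the right-continuous step function with $W_\kappa(0)=0$ to which each point contributes the jump
$$
\operatorname{sgn}(x-\kappa v)\,K(v)\,(V_1+V_2)\qquad\text{at }x .
$$
Put
$$
Y_\kappa=\{y:W_\kappa(y)\le\inf W_\kappa+1\},\qquad T_\kappa(x)=\operatorname{sgn}(x)\Big(\inf_{y<x}W_\kappa(y)-\inf_{y\ge x}W_\kappa(y)\Big).
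$$
With $K_0=K(0)$ and a further independent pair $(V_1,V_2)\sim P$, define
$$
G(\kappa)=\int_{\mathbb R}\mathbb E\big[V_11\{K_0V_2<T_\kappa(x)\}+V_21\{K_0V_1<T_\kappa(x)\}\big]\,dx. \tag{4.2}
$$
In each summand one mark is the deleted term, and the other helps to decide whether it is charged.

**Proposition 4.3.** In either example let $\theta_0\in C^2$ and $g<r-q$, and fix $C_0$. Put $\kappa_s=\rho_s\theta_0'(s/n)m^2/n$ and $\hat y_s=\rho_sm(\hat\theta_{h,s}-\theta_s)$. The following hold uniformly in $s\in\mathcal S$ and $h\in H_n$ with $m\le\sqrt n\log^{C_0}n$.

1. $m\,\mathbb E[\ell_s(\hat\theta_{h,-s})-\ell_s(\theta_s)]=G(\kappa_s)+o(1)$. For $m\le n^{1/2-\epsilon}$ with fixed $\epsilon>0$, this also holds with $G(0)$ in place of $G(\kappa_s)$.
2. There is a coupling such that $\mathbb E[(1+|\hat y_s|)1\{\hat y_s\notin Y_{\kappa_s}\}]=o(1)$.

**Lemma 4.4.** In Example 4.2 there are $\eta$ and $a$, depending only on $K$, such that $G(0)<0$.

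**Lemma 4.5.** In Example 4.1 we have $G\ge0$, and the following hold with constants independent of $a$.

1. $\mathbb E\sup_{y\in Y_\kappa}|y|\le C(1+|\kappa|)$.
2. $\mathbb P(\inf_{y\in Y_\kappa}|y|\ge|\kappa|^{3/5})\ge\frac12$ for $|\kappa|\ge C$.
3. $G(\kappa)\le Ca^2(|\kappa|+e^{-K_0a^2/2})$ for $|\kappa|\le1$.
4. $G(\kappa)\ge ca^2$ on each compact subset of $\mathbb R\setminus\{0\}$, with $c$ depending on the subset.

These three results are proved in Section 6.4.

*Proof of Theorem 3.4.* Use Example 4.2 with $G(0)<0$. For any fixed $C_1$, Proposition 4.3 and Lemmas 3.6 and 3.7 give, almost surely,
$$
\Delta(h)=\frac{(1-2\nu)G(0)+o(1)}m\qquad\text{uniformly in }m\le n^\delta\log^{C_1}n .
$$
For larger $m$, Lemma 3.7 gives
$$
-\Delta(h)\le\big(n^{-\delta}\log^{-C_1}n+n^{-(1+\delta)/3}\big)\log^Cn .
$$
This is $o(n^{-\delta})$ if $C_1>C$, because $\delta<1/2$. Since $G(0)<0$, it follows that $\hat h/\underline h\to1$. Theorem 3.2 gives the bound on the ratio. ∎

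*Proof of Theorem 3.5.* In this proof $c$ and $C$ do not depend on $a$. Inequalities hold for large $n$, with $a$ fixed.

We first show $c\le\rho_s\le1$. The conditional mean of $X_{s-1}$ is $0$ or $2aS_{s-1,1}$. Hence $S_{s,1}=S_{s-1,1}$ with probability at least $\Phi(-\max_\Theta|\theta|)$. Also $S_{s,2}=S_{s-1,1}$ except with probability $O(1/n)$. So $X_s$ has conditional mean zero with probability at least $c$, which proves the claim.

Write $m=z\sqrt n$. Then $|\kappa_s|\le Cz^2$ for all $s$, and $|\kappa_s|\ge cz^2$ for a positive fraction of the $s\in\mathcal S$.

Here $k_s(\theta)$ is $2a^2$ times the probability that exactly one of $X_{s-1},X_{s-2}$ lies between $\theta$ and $\theta_s$. Near $\theta_s$ it therefore lies between $ca^2|\theta-\theta_s|$ and $Ca^2|\theta-\theta_s|$. By Lemma 6.3 below, $\hat\theta_{h,s}$ is in this neighbourhood w.o.p. Thus $F(z):=\sqrt nR(h)/a^2$ is comparable to $(zn)^{-1}\sum_s\mathbb E|\hat y_s|$.

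Lemma 3.6 gives $F(z)\ge c/z$. It also gives $F(z)\to\infty$ uniformly in $z\ge\log^{C_0}n$, for a suitable $C_0$. Proposition 4.3(2) and Lemma 4.5(1, 2) give $F\le C$ at $m=\lfloor\sqrt n\rfloor$, and $F(z)\ge cz^{1/5}$ for $C\le z\le\log^{C_0}n$. Hence there are $0<z_1<z_2$, independent of $a$, such that
$$
R(h)\ge2M\min_{H_n}R\qquad\text{whenever }z\notin[z_1,z_2]. \tag{4.3}
$$

By Proposition 4.3(1) and Lemma 4.5(4), $\sqrt n\,\mathbb E\Delta(h)\ge ca^2$ for $z\in[z_1,z_2]$. At $m=\lfloor\sqrt n/a\rfloor$, Lemma 4.5(3) gives
$$
\sqrt n\,\mathbb E\Delta(h)\le Ca^2\big(a^{-1}+ae^{-K_0a^2/2}\big),
$$
which is below $ca^2/2$ for large $a$. At all these bandwidths $\Delta-\mathbb E\Delta=o(n^{-1/2})$ almost surely. So eventually $\sqrt n\,\hat h\notin[z_1,z_2]$. Now apply (4.3) and Lemma 3.7. ∎

## 5. Concluding remarks

A correct likelihood, geometric mixing and Gaussian tails do not suffice for quasi-leave-one-out cross validation. For the threshold models studied here, the guarantee depends on whether all terms that jump at the same observation are deleted together. The required block length can be read from the model, so it adds no tuning parameter.

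The counterexamples do not contradict Richter and Dahlhaus, whose smoothness assumptions exclude jumps. They also do not show that every model with two threshold lags fails. We have not treated joint estimation of the threshold and of coefficient curves, or likelihoods that are continuous but not differentiable.

## 6. Proofs

Put $b=\lceil\log^2n\rceil$. For given $h$ and $s\in\mathcal S$, write $K_t=K((t-s)/m)$ and $L=L_{h,s}$. For large $n$ the criteria involve only times $t\ge\nu n/2$.

### 6.1 Basic approximations

**Lemma 6.1.**

1. $\mathbb Ee^{cX_t^2}\le C$, and $(X_t)$ is $\beta$-mixing with $\beta(k)\le Ce^{-ck}$.
2. For $|t-s|\le m$, the laws of $Z_t$ and $Z_s$ have total variation distance $\preceq h$.
3. For $t>p$, the density $f_t$ of $Z_t$ is bounded below on each bounded set, uniformly in $t$ and $n$. The function $k_t$ is $C$-Lipschitz, and $k_t(\theta)\ge c|\theta-\theta_t|$.
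4. For $t>p$ and large $n$ there is a continuous $\tilde k_t$ with $|k_t-\tilde k_t|\le C/n$ whose derivative is bounded by $C$ and is $C$-Lipschitz on each side of $\theta_t$. It satisfies $\tilde k_t'(\theta_t+)\ge c$ and $\tilde k_t'(\theta_t-)\le-c$.

*Proof.* (1) The function $\mathcal V(z)=\max_j\gamma^{(j-1)/p}|z_j|$ satisfies
$$
\mathcal V(Z_{t+1})\le\gamma^{1/p}\mathcal V(Z_t)+C(1+|\varepsilon_t|).
$$
Iteration gives the exponential moment.

We use Theorem 1.3 of Hairer and Mattingly (2011); see also Truquet (2019) for its use with locally stationary chains. Suppose a Markov kernel $\Pi$ satisfies $\Pi\mathcal V\le\gamma\mathcal V+C_1$. Suppose also that $\Pi(z,\cdot)$ dominates a fixed measure of mass $\alpha>0$ on $\{\mathcal V\le C_2\}$, where $C_2>2C_1/(1-\gamma)$. Then $\Pi$ strictly contracts differences of probability measures in a norm $\int(1+c\mathcal V)\,d|\cdot|$. The norm and the contraction factor depend only on $\gamma,C_1,C_2,\alpha$.

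The $p$-step transition densities of $(Z_t)$ are uniformly bounded below on bounded sets. So all $p$-step kernels satisfy these conditions with common constants, and the mixing bound follows.

(2) Restart the chain at times $t-b$ and $s-b$ from a fixed point with all coordinates outside $\Theta$. By the contraction this changes the two laws negligibly. Driven by common innovations, the restarted chains agree unless an observation falls between two thresholds at distance at most $Ch$. This has probability at most $Cbh$.

(3, 4) Given $Z_{t-p}=y$, the density of $Z_t$ at $z$ is a product of $p$ normal densities. Their standardized residuals $\xi$ satisfy $|z|\le C(1+|y|+|\xi|)$. For small $\epsilon>0$, therefore,
$$
(1+|\xi|^2)e^{-|\xi|^2/2}\le Ce^{\epsilon|y|^2-c|z|^2}.
$$
Integrating over $y$ gives $f_t(z)\le Ce^{-c|z|^2}$. It gives the same bound for the derivative in any coordinate $z_j\in\Theta$ with $|z_j-\theta_t|>C/n$, since no regime changes there. The lower bound on $f_t$ follows from tightness of $Z_{t-p}$.

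Let $F(z,\iota)$ be $f_t(z)$ times the Kullback–Leibler divergence between the true transition law at $z$ and the law in regime $\iota$. Then $F$ obeys the same two upper bounds, and
$$
k_t(\theta)=\sum_\iota\int_{\{J(z,\theta)=\iota\}}F(z,\iota)\,dz .
$$
The derivative in $\theta$ is a signed sum of integrals over the faces $\{z_j=\theta\}$. It is bounded, and Lipschitz on both components of $\Theta\setminus[\theta_t-C/n,\theta_t+C/n]$. Restricting the integral to $z_r$ between $\theta$ and $\theta_t$, with the other coordinates in $\mathcal B$, gives $k_t(\theta)\ge c|\theta-\theta_t|$.

To define $\tilde k_t$, extend $k_t'$ by a constant from each component up to $\theta_t$, and integrate from $\theta_t$. The bounds on the one-sided derivatives follow from the lower bound on $k_t$ at $\theta_t\pm n^{-1/2}$. ∎

The conditional densities are bounded. So for intervals $I$ and $i\ne i'$,
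$$
\mathbb P(X_i\in I)\le C|I|,\qquad\mathbb P(X_i\in I,\ X_{i'}\in I)\le C|I|^2. \tag{6.1}
$$
Put $M_t=2\max_\iota|\ell(X_t,Z_t,\iota)|$. It has bounded moments of all orders, and $M_t\preceq1$ w.o.p. Factors $M_t$ inside expectations therefore cost only logarithms and negligible errors.

Let $N_t(I)$ indicate that $X_{t-j}\in I$ for some $j\in\mathcal D$. Then
$$
|\ell_t(\theta)-\ell_t(\theta')|\le M_tN_t(I),\qquad\theta,\theta'\in I. \tag{6.2}
$$
Let $\Lambda_{i,j}$ be the jump of $\ell_{i+j}(\cdot)$ at $X_i$. The observations are almost surely distinct, so
$$
\ell_t(\theta)-\ell_t(\theta')=\sum_{j\in\mathcal D}\Lambda_{t-j,j}\big(1\{X_{t-j}\le\theta\}-1\{X_{t-j}\le\theta'\}\big). \tag{6.3}
$$

**Lemma 6.2.** Let $l\ge1$ and $\Gamma\ge1$. Let $\zeta_k$, $k\le n$, be functions of $(X_i:|i-kl|\le Cl)$ with $\mathbb E\zeta_k^2\le n^C$ and $|\zeta_k|\le\Gamma$ w.o.p. Then w.o.p.
$$
\Big|\sum_k(\zeta_k-\mathbb E\zeta_k)\Big|\preceq\Big(\sum_k\mathbb E\zeta_k^2\Big)^{1/2}+\Gamma .
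$$

*Proof.* Truncation at $\Gamma$ changes the means negligibly. Split the indices into residue classes modulo $b$. Within a class, the joint law is within total variation $n\beta(\lfloor b/2\rfloor)$ of the product of its marginals, which is negligible. Apply Bernstein's inequality to each class with error probability $e^{-b}$. ∎

### 6.2 Uniform localization of the estimators

Put $Q=\sum_tK_tk_t$. Then w.o.p., for all $\theta,\theta'\in\Theta$,
$$
|(L-Q)(\theta)-(L-Q)(\theta')|\preceq\sqrt{m|\theta-\theta'|}+1. \tag{6.4}
$$
On a grid of mesh $1/n$ this follows from (6.1), (6.2) and Lemma 6.2. On a grid cell $I$, the oscillation of $Q$ is at most $C$. That of $L$ is at most $\sum_tK_tM_tN_t(I)\preceq1$, by the same lemma.

**Lemma 6.3.** There are deterministic points $\bar\theta_s=\bar\theta_{h,s}$ with $|\bar\theta_s-\theta_s|\le Ch$, and deterministic intervals $U_s\ni\bar\theta_s$ of length $\preceq w_h$, with the following property. W.o.p., $U_s$ contains all minimizers of $L$, and of every criterion obtained from $L$ by deleting some terms with $|t-s|\le b$.

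*Proof.* Let $\bar\theta_s$ minimize $\tilde Q=\sum_tK_t\tilde k_t=Q+O(h)$. We show that, with $x=|\theta-\bar\theta_s|$,
$$
Q(\theta)-Q(\bar\theta_s)\ge c\min(nx^2,mx)-C. \tag{6.5}
$$
By Lemma 6.1(3), $\tilde Q(\theta)-\tilde Q(\theta_s)\ge cm|\theta-\theta_s|$ whenever $|\theta-\theta_s|\ge C_1h$, for large $C_1$. This gives $|\bar\theta_s-\theta_s|\le C_1h$, and (6.5) for such $\theta$.

Now let $|\theta-\theta_s|\le C_1h$. Call $t$ *inner* if $|t-s|\le(\frac12-\epsilon)m$, and let $[u_-,u_+]$ be the convex hull of the inner $\theta_t$. For small fixed $\epsilon$, Lemma 6.1(4) gives $\tilde Q'\ge cm$ to the right of $u_+$ and $\tilde Q'\le-cm$ to the left of $u_-$. Hence $\bar\theta_s\in[u_-,u_+]$.

Since $|\theta_{t+1}-\theta_t|\le C/n$, an open subinterval of $[u_-,u_+]$ of length $x$ contains at least $cnx-1$ inner values $\theta_t$. Each contributes an upward jump of at least $c$ to $\tilde Q'$. No jump of $\tilde Q'$ is negative, and its continuous part is $Cm$-Lipschitz. As $\tilde Q'(\bar\theta_s+)\ge0$ and $m=o(n)$, we get
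$$
\tilde Q'(\bar\theta_s+x)\ge cnx-C
$$
up to $u_+$. This remains true beyond $u_+$, because $nx\le2C_1m$. The left side is symmetric, and integration proves (6.5).

Any of the stated minimizers satisfies $L(\theta)-L(\bar\theta_s)\le\sum_{|t-s|\le b}M_t\preceq1$. By (6.4) and (6.5), $\min(nx^2,mx)\preceq\sqrt{mx}+1$. Hence $x\preceq m^{-1}+m^{1/3}n^{-2/3}+n^{-1/2}\le2w_h$. ∎

### 6.3 Proofs of the results of Section 3

Put $B_h=n^{-1}\sum_{s\in\mathcal S}k_s(\bar\theta_s)$. Lemmas 6.1 and 6.3 give
$$
B_h\le Ch,\qquad|R(h)-B_h|\preceq w_h. \tag{6.6}
$$

*Proof of Lemma 3.6.* The upper bound follows from (6.6).

The estimator is either the left endpoint of $\Theta$ or one of at most $2m$ observations. By (6.1), $\mathbb P(|\hat\theta_{h,s}-\theta_s|\le c/m)\le\frac12$ for small $c$. This proves the last assertion and gives $R(h)\ge c/m$.

It remains to show $R(h)\succeq v:=m^{1/3}n^{-2/3}$. Let $\lambda$ be a large power of $\log n$, chosen last. We may assume $mv\ge\lambda^2$, since otherwise the previous bound suffices.

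For a positive fraction of the $s\in\mathcal S$, we have $|\theta_0'|\ge c$ on the whole window. Fix such an $s$. The values $\theta_t$ in the window are $c/n$-separated, so Lemma 6.1(4) gives a number $\alpha$ with
$$
|Q(\theta_s+y)-Q(\theta_s)-\alpha y|\le C(ny^2+1). \tag{6.7}
$$
Suppose $\alpha\le0$; otherwise work to the left of $\theta_s$. Put $x=v/\lambda$ and $I=(\theta_s,\theta_s+x]$. By (6.3),
$$
L(\theta_s+x)-L(\theta_s)=\sum_i\zeta_i,\qquad\zeta_i=1\{X_i\in I\}\sum_{j\in\mathcal D}K_{i+j}\Lambda_{i,j}.
$$
Let $\Xi$ be this sum minus its mean. We bound its variance from below.

Given the observations before time $i+r$, only $\Lambda_{i,r}$ in $\zeta_i$ is random. With probability at least $cx$, we have $X_i\in I$ and the other coordinates of $Z_{i+r}$ lie in $\mathcal B$. On this event $\Lambda_{i,r}$ is the log-ratio of two normal densities whose parameters lie in a compact set and differ by at least $c$. Its conditional variance is then at least $c$. Hence $\operatorname{Var}\zeta_i\ge cx$ for $|i-s|\le m/4$.

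By (6.1), $|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\preceq x^2$ for $i\ne i'$. By mixing, the covariance is negligible for $|i-i'|>b$. Since $x\le n^{-1/3}$, we obtain $\mathbb E\Xi^2\ge cmx$.

By (6.4), $|\Xi|\preceq\sqrt{mx}$ w.o.p. Therefore $\mathbb E\Xi^-=\frac12\mathbb E|\Xi|\succeq\sqrt{mx}$, and
$$
\mathbb P\big(\Xi\le-\sqrt{mx}\,\log^{-C}n\big)\ge\log^{-C}n,
$$
with $C$ independent of $\lambda$. Note that $nx^2=\lambda^{-3/2}\sqrt{mx}$ and $1\le\lambda^{-1/2}\sqrt{mx}$. On the event above, (6.4) and (6.7) give, for all $|y|\le x/\lambda$,
$$
L(\theta_s+x)-L(\theta_s+y)\le\sqrt{mx}\,\big(\lambda^{-1/2}\log^Cn-\log^{-C}n\big).
$$
This is negative if $\lambda$ is a large enough power of $\log n$, and then $|\hat\theta_{h,s}-\theta_s|>v/\lambda^2$. Summing over $s$ gives $R(h)\succeq v$. ∎

*Proof of Lemma 3.7.* Write $\Delta=\Delta_1+\Delta_2$, where
$$
\Delta_1=\frac1n\sum_s[\ell_s(\bar\theta_s)-\ell_s(\theta_s)],\qquad\Delta_2=\frac1n\sum_s[\ell_s(\hat\theta_{h,-s})-\ell_s(\bar\theta_s)].
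$$
Up to negligible errors, the summands of $n\Delta_1$ have second moments $\preceq|\bar\theta_s-\theta_s|\le Ck_s(\bar\theta_s)$. Lemma 6.2 gives
$$
|\Delta_1-B_h|\preceq(B_h/n)^{1/2}+n^{-1},
$$
and in particular $-\Delta_1\preceq n^{-1}$.

Group the summands of $n\Delta_2$ into blocks of $m$ consecutive indices. By Lemma 6.3, (6.2) and Lemma 6.2, each block sum is w.o.p. at most $\sum_sM_sN_s(U_s)\preceq mw_h$ in absolute value. So $|\Delta_2|\preceq w_h$, which proves the second assertion.

Lemma 6.2 with $l=m$, applied to the block sums, gives
$$
|\Delta_2-\mathbb E\Delta_2|\preceq n^{-1}(n/m)^{1/2}mw_h=h^{1/2}w_h .
$$
The same argument for the summands $k_s(\hat\theta_{h,s})-k_s(\bar\theta_s)$ gives $|d_A-R|\preceq h^{1/2}w_h$. Finally, $w_h+B_h\preceq R(h)$ and $n^{-1}\le ChR(h)$, by Lemma 3.6 and (6.6). This proves the first assertion. ∎

*Proof of Lemma 3.8.* Let $L^\circ$ be $L$ without the terms $|t-s|\le b$, and let $\theta_s^\circ$ be its smallest minimizer. Apply the mixing bound on both sides of $s$. It shows that the joint law of $L^\circ$ and $(X_i:|i-s|\le2p)$ is negligibly close to the product of its marginals. Up to a negligible error, therefore,
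$$
\mathbb E[\ell_s(\theta_s^\circ)-\ell_s(\theta_s)]=\mathbb Ek_s(\theta_s^\circ).
$$

Work on the event of Lemma 6.3. If $\hat\theta_{h,s}\ne\theta_s^\circ$, then $N_t(U_s)=1$ for some $|t-s|\le b$, which has probability $\preceq w_h$. Both estimators lie in $U_s$. Hence $\mathbb E|k_s(\hat\theta_{h,s})-k_s(\theta_s^\circ)|\preceq w_h^2$.

Likewise, $\ell_s(\hat\theta_{h,-s})\ne\ell_s(\theta_s^\circ)$ requires $N_s(U_s)=N_t(U_s)=1$ for some $g<|t-s|\le b$. Because $g\ge r-q$, the sets $s-\mathcal D$ and $t-\mathcal D$ are disjoint. So two *different* observations must lie in $U_s$. By (6.1), $\mathbb E|\ell_s(\hat\theta_{h,-s})-\ell_s(\theta_s^\circ)|\preceq w_h^2$. Sum over $s$. ∎

### 6.4 Proofs of the results of Section 4

We start with a tail bound for $W_\kappa$. Suppose $\omega>0$ satisfies
$$
\mathbb E\exp\{-(V_1+V_2)/(2\omega)\}\le\tfrac12 .
$$
This holds with $\omega=1$ in both examples. Indeed, the expectation is $e^{-a^2}$ under $P_a$, and it is at most one under $P^*$ because $V_1+V_2$ is a log-likelihood ratio. In Example 4.1 it also holds with $\omega=a^2$.

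By convexity, $\mathbb E\exp\{-K(v)(V_1+V_2)/(2\omega)\}\le1-K(v)/2$. Put $c_0=\frac12\int K$. For either choice of sign,
$$
\exp\Big\{c_0y-\frac{W_\kappa(\pm(|\kappa|/2+y))-W_\kappa(\pm|\kappa|/2)}{2\omega}\Big\},\qquad y\ge0,
$$
is then a supermartingale. It is independent of the points in the strip $|x|\le|\kappa|/2$.

Let $\Sigma$ be the sum of the absolute jumps in that strip. The maximal inequality gives, for $x\ge0$ and $t\in\mathbb R$,
$$
\mathbb P\Big(\inf_{|y|\ge x}W_\kappa(y)\le t\,\Big|\,\Sigma\Big)\le2\exp\Big\{\frac{t+\Sigma}{2\omega}-c_0\Big(x-\frac{|\kappa|}2\Big)\Big\}. \tag{6.8}
$$
Integrating over $x$ gives, for $t\ge0$,
$$
\mathbb E\big[\sup\{|y|:W_\kappa(y)\le t\}\,\big|\,\Sigma\big]\le C\Big(1+|\kappa|+\frac{t+\Sigma}\omega\Big). \tag{6.9}
$$
Since $W_\kappa(0)=0$, we have $T_\kappa(x)\le-\inf_{|y|\ge|x|}W_\kappa(y)$. Hence (4.2) converges absolutely, and
$$
\mathbb P(T_0(x)>t)\le2e^{-t/2-c_0|x|}. \tag{6.10}
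$$

*Proof of Proposition 4.3.* By Lemma 6.1(3), $c\le\rho_s\le C$. In the stated range, $w_h+h\preceq1/m$ and $|\kappa_s|\preceq1$. Put
$$
U=\theta_s+[-\lambda,\lambda]/(\rho_sm),
$$
where $\lambda$ is a large power of $\log n$. Then $U$ contains $U_s$ and all $\theta_t$ with $|t-s|\le m$. By (6.8) we may also arrange that $W_{\kappa_s}>2\log^2n$ outside $[-\lambda,\lambda]$ w.o.p., and that $|x|>\lambda$ contributes negligibly to (4.2). The marks have exponential tails, so restricting the minimizations to $[-\lambda,\lambda]$ has negligible effect.

*Step 1: Poisson approximation.* Consider the points $(i,X_i,V_{i,q},V_{i,r})$ with $i$ active, $|i-s|\le m/2$ and $X_i\in U$. Divide the window into blocks of length $\lfloor\sqrt m\rfloor$, separated by gaps of length $b$.

By (6.1), a point occurs in some gap with probability $\preceq m^{-1/2}$. The blocks are independent up to a negligible error. In one block, the expected number of points is $\preceq m^{-1/2}$ and the expected number of pairs is $\preceq m^{-1}$. So the process in one block is within total variation $\preceq m^{-1}$ of the Poisson process with the same intensity. The total error is $\preceq m^{-1/2}$.

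Rescale by $x=\rho_sm(X_i-\theta_s)$ and $v=(i-s+u_i)/m$, with independent $u_i$ uniform on $[0,1]$. The density $\rho_i(y)$ is the expectation of $1\{i\text{ active}\}\varphi(y-\mu(Z_i,J(Z_i,\theta_i)))$. By Lemma 6.1(2) and (6.1), it equals $\rho_s(1+O(n^{-c}))$ on $U$.

The mark law is $P$, except on a set of total intensity $O(m/n)$. Hence the intensity is within total variation $O(n^{-c})$ of $dv\,dx\,dP$ on $[-\frac12,\frac12]\times[-\lambda,\lambda]$. The same bound holds for the two Poisson laws.

*Step 2: the criterion.* We have $\Lambda_{i,j}=\operatorname{sgn}(X_i-\theta_{i+j})V_{i,j}$ for all $X_i\in U$, unless two observations at most $p$ apart lie in $U$. That event has probability $\preceq1/m$.

The sign equals $\operatorname{sgn}(x-\kappa_sv)$ unless $|X_i-\theta_i|\le C(h^2+1/n)$. This happens for some $i$ with probability $\preceq n^{-1/2}$. If $m\le n^{1/2-\epsilon}$, all the signs also equal $\operatorname{sgn}x$, except with probability $O(mh)=O(n^{-2\epsilon})$. In that case the whole proof applies with $0$ in place of $\kappa_s$.

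Finally, $|K_{i+j}-K(v)|\le C/m$, and the sum of the absolute marks is $\preceq1$ w.o.p. By (6.3) there is a coupling such that, with probability $1-O(n^{-c})$,
$$
\sup_{|y|\le\lambda}\Big|L\Big(\theta_s+\frac y{\rho_sm}\Big)-L(\theta_s)-W_{\kappa_s}(y)\Big|\le n^{-c}. \tag{6.11}
$$
Since $|\hat y_s|\le\lambda$ w.o.p. and $|\hat y_s|\le Cm$ always, assertion 2 follows.

The criterion $L^\circ$ from the proof of Lemma 3.8 also satisfies (6.11), because $L-L^\circ$ is constant on $U$ except with probability $\preceq1/m$.

*Step 3: the deleted term.* Expand $\ell_s(\hat\theta_{h,-s})-\ell_s(\theta_s)$ by (6.3). Only $j\in\{q,r\}$ contribute. Fix such a $j$, let $j'$ be the other lag, and put $i=s-j$. W.o.p. the summand vanishes unless $i$ is active and $X_i\in U$.

Discard the cases where, in addition, a second observation within distance $b+p$ of $s$ lies in $U$, or $|X_i-\theta_s|\le C/n$. Their contribution is $\preceq m^{-2}+n^{-1}$, hence $o(1/m)$.

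The term $\ell_{i+j'}$ is retained, because $r-q>g$. On $U$, and up to a constant, the criterion defining $\hat\theta_{h,-s}$ therefore equals
$$
L^\circ(\theta)+\operatorname{sgn}(X_i-\theta_s)\,K_{i+j'}V_{i,j'}\,1\{\theta\ge X_i\}.
$$
The summand equals $V_{i,j}$ if the minimizer and $\theta_s$ assign $X_i$ to different regimes, and zero otherwise.

As in Lemma 3.8, we may take $L^\circ$ independent of $X_i$, its marks and the event that $i$ is active. By (6.11), the regimes then differ exactly when $K_0V_{i,j'}<T_{\kappa_s}(x)$, unless these two numbers are within $O(n^{-c})$ of each other. Both marginals of $P$ have Hölder continuous distribution functions, so this exception has conditional probability $O(n^{-c})$.

The variable $x$ has density $(1+O(n^{-c}))/m$ on $[-\lambda,\lambda]$, jointly with the event that $i$ is active. After multiplication by $m$, all these errors are $\preceq n^{-c}$. Adding the two values of $j$ gives (4.2). ∎

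*Proof of Lemma 4.4.* Split the additional pair in (4.2) according to $P=(1-a^{-1})P_a+a^{-1}P^*$. For an independent $V\sim N(2a^2,4a^2)$, (6.10) bounds the $P_a$-integral by
$$
4a^2\int\mathbb P(T_0(x)>K_0V)\,dx\le Ca^2\,\mathbb Ee^{-K_0V/2}\le Ca^2e^{-K_0a^2/2}. \tag{6.12}
$$

The $P^*$-integral is $\int\mathbb E\psi(T_0(x)/K_0)\,dx$, where
$$
\psi(t)=\mathbb E^*[V_11\{V_2<t\}+V_21\{V_1<t\}].
$$
The function $\psi$ is bounded, does not depend on $a$, and tends to zero as $t\to-\infty$. Each $V_j$ is a conditional log-likelihood ratio, so $\mathbb E^*e^{-K_0V_j}\le1$. By (6.10) and the Cauchy–Schwarz inequality, the integrand is at most $Ce^{-c_0|x|}$ in absolute value, uniformly in $a$.

Let $I$ be the interval between the first Poisson points on either side of zero. On $I$ we have $W_0=0$. As $a\to\infty$, the increase of $W_0$ on leaving $I$ in either direction tends to infinity in probability. By the maximal inequality behind (6.8), the subsequent decrease is bounded in probability.

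Thus, with probability tending to one, $T_0(x)=0$ if $x\in I$. If $x\notin I$, then $T_0(x)\to-\infty$ in probability. Since $\mathbb P(x\in I)=e^{-|x|}$, dominated convergence and (6.12) give
$$
aG(0)\to2\psi(0)\qquad(a\to\infty).
$$

It remains to make $\psi(0)$ negative. By (4.1), $V_2/(2\eta)\to\tau(1-\xi_2^2)$ as $\eta\to0$. With $\pi_0=\mathbb P(\xi_2^2<1)>\frac23$, it follows that
$$
\psi(0)\to(1-\pi_0)\,\mathbb EV_1-(2\pi_0-1)\,\mathbb EV_1^- .
$$
Here $\mathbb EV_1=0.02$ and $\mathbb EV_1^-=\frac15\{\varphi(0.1)-0.1\,\Phi(-0.1)\}>0.07$. So the limit is below $(0.02-0.07)/3<0$. Choose $\eta$ small and then $a$ large. ∎

*Proof of Lemma 4.5.* With an independent $V\sim N(2a^2,4a^2)$,
$$
G(\kappa)=4a^2\int\mathbb P(T_\kappa(x)>K_0V)\,dx\ge0 .
$$
Also $\mathbb E\Sigma\le Ca^2|\kappa|$.

(1) Apply (6.9) with $t=1$ and $\omega=a^2$.

(2) For some number $\alpha$,
$$
\mathbb EW_\kappa(y)=4a^2\int_0^y\!\!\int K(v)\operatorname{sgn}(x-\kappa v)\,dv\,dx=a^2\{\alpha y+O(y^2/|\kappa|)\}.
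$$
Say $\alpha\le0$; the other case is symmetric. The process $(W_\kappa-\mathbb EW_\kappa)/a^2$ has independent increments, with variance $\varsigma^2=(16+8a^{-2})\int K^2$ per unit length. Its jumps have bounded fourth moments.

As $|\kappa|\to\infty$, the functional central limit theorem shows that
$$
\frac{W_\kappa(|\kappa|^{3/5}y)-a^2\alpha|\kappa|^{3/5}y}{\varsigma a^2|\kappa|^{3/10}}
$$
converges to two-sided Brownian motion, along any sequence of values of $a$. The quadratic part of the mean contributes only $O(|\kappa|^{-1/10})$ on compact sets.

For large fixed $N$, the Brownian infimum over $[1,N]$ is more than one below the infimum over $[-1,1]$, with probability above $3/4$. Restoring the nonpositive drift can only increase this difference. This proves (2).

(3) If the strip $|x|\le|\kappa|/2$ contains no point, then $W_\kappa=W_0$, and (6.12) bounds the contribution. The complementary event has probability at most $|\kappa|$. On it use
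$$
\{x:T_\kappa(x)>K_0V\}\subset\big\{x:|x|\le\sup\{|y|:W_\kappa(y)\le|V|\}\big\}
$$
and (6.9) with $\omega=a^2$. The contribution is at most $Ca^2|\kappa|$.

(4) Let $\kappa>0$; for $\kappa<0$ reflect $v$. Fix an integer $N$ with $N\min_{[1/4,3/8]}K\ge1$. Consider three independent events:

- The strip contains exactly $N$ points, all in $[\frac14,\frac38]\times[\frac\kappa8,\frac\kappa4)$ and all with $V_1+V_2\ge4a^2$.
- $W_\kappa(y)-W_\kappa(-\kappa/2)>-2$ for all $y\le-\kappa/2$.
- $V\le2a^2$.

The probability of the first is bounded below on compact sets of $\kappa>0$, independently of $a$. The second has probability at least $1-e^{-1}$, by the maximal inequality. The third has probability $\frac12$.

On their intersection all $N$ jumps in the strip are negative. For $0<x<\kappa/8$ we then have $T_\kappa(x)\ge4a^2-2>K_0V$. Hence $G(\kappa)\ge ca^2$. ∎
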